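# A Derivative-Free Method for Constrained Banded Equations with Monotone Elements in Polylogarithmically Many Sweeps

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study nonlinear equations whose mapping is a sum of monotone $L$-Lipschitz elements, each acting on two consecutive blocks of $b$ unknowns. The feasible set is a product of convex sets, one for each block. A sweep evaluates every element once, at separately chosen points. For every fixed $b$, we give a deterministic derivative-free method that finds a feasible point with residual at most $\varepsilon$ in a number of sweeps polylogarithmic in $nLR/\varepsilon$. Here $n$ is the number of unknowns and $R$ bounds the initial distance to a solution. No symmetry, differentiability or strong monotonicity is assumed. The exponent of the logarithm is $O(b^2)$. If monotonicity is required only with respect to the solution, we show that deterministic methods can need $n$ sweeps, even for $b=1$. Applications to semilinear equations, nonexpansive recursions and one-dimensional signal restoration are given.

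**INDEX TERMS** Nonlinear equations, convex constraints, monotone mapping, derivative-free method, band structure, evaluation complexity.

## I. INTRODUCTION

Given $\varphi:\mathbb R^n\to\mathbb R^n$ and a closed convex set $\Omega$, we seek a vector $v$ with

$$\varphi(v)=0,\qquad v\in\Omega. \tag{1}$$

Ibrahim, Kumam and Kumam [1] solve (1) by combining three-term conjugate gradient directions with the projection step of Solodov and Svaiter [2]. All ten of their test problems are diagonal or tridiagonal, and many of their iteration counts barely change between $n=10^3$ and $n=10^5$. This suggests a question. Can a narrow band guarantee fast solution, almost independently of size and conditioning?

We consider mappings assembled from elements. Write $v=(v_1,\dots,v_{N-1})$ with $v_i\in\mathbb R^b$, let $v_0$ and $v_N$ be empty, and put $E_iv=(v_{i-1},v_i)$. Suppose that

$$\varphi(v)=\sum_{i=1}^N E_i^Tg_i(E_iv),\qquad \Omega=\Omega_1\times\dots\times\Omega_{N-1}, \tag{2}$$

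where the $g_i$ are monotone, $L$-Lipschitz and known only through their values. A *sweep* evaluates each $g_i$ at one point. The points are chosen simultaneously, and need not be feasible or agree on shared blocks. A sweep costs as much as assembling $\varphi$ once.

The known guarantees are polynomial in the accuracy or in the size. Projection methods take $O(\varepsilon^{-2})$ evaluations; see [3] for a recent analysis. Without constraints, anchoring gives $O(LR/\varepsilon)$ [4]. Cutting-plane bounds [5] are logarithmic in $1/\varepsilon$ but at least linear in $n$. Sparse finite differences [6] and partitioned updates [7] exploit the band, but their fast convergence is local.

The closest result is that of Dong, Jiang, Lee, Padmanabhan and Ye [8]. They minimize sums of low-dimensional convex functions, with any overlap pattern, using a nearly linear total number of element evaluations. These evaluations are selected one after another, and the elements must be gradients. The interior-point approach to problems of small treewidth [9] takes about $\sqrt n$ iterations. For recursions, parallel-in-time methods [10], [11] have guarantees that depend on a coarse model or on conditioning.

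We prove that, for fixed $b$, problem (1)–(2) can be solved in

$$O\big(\log^{4b^2+36b+1}(4nLR/\varepsilon)\big)$$

sweeps. To our knowledge, no polylogarithmic bound was previously available for this class. The exponent is large, and we make no claim about practical speed.

The proof is an induction on the number of signals that cross the band. Two approximate solutions on an interval have a flux, which is almost nonincreasing along the interval. If the flux stays away from zero, the two solutions allow one signal to be removed. If no such pair is found, the interval transmits little, and the region containing the true solution can be shrunk.

Several tools are borrowed: Minty's transformation [12], scattering cascades [13], Fitzpatrick's function [14], exponential weights [15], averaging as in accuracy certificates [5], the ellipsoid method for contractions [16], and maximum-volume bases [17].

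Section II describes the method and Section III analyzes it. Section IV treats the weaker monotonicity condition of [1]. Section V gives applications.

## II. ALGORITHM

We state the method for a cascade of contractions. Theorem 3.6 reduces (1)–(2) to this form. Norms are Euclidean unless marked otherwise.

A *chain* of length $N$ has a state $w_i=(p_i,q_i)\in V_i=\mathbb R^{m_i}\times\mathbb R^{m_i'}$ at each *cut* $i=0,\dots,N$, with $V_0=V_N=\{0\}$, and contractions

$$S_i:(p_{i-1},q_i)\mapsto(q_{i-1},p_i),\qquad i=1,\dots,N.$$

Let $G_i\subset V_{i-1}\times V_i$ be the graph of $S_i$, and write $w_{[i]}=(w_{i-1},w_i)$. The *solution* $w^*$ satisfies $w^*_{[i]}\in G_i$ for all $i$. It is the unique fixed point of a contraction on $\prod V_i$. A sweep of a chain evaluates each $S_i$ once.

The *width* is $\max_i\dim V_i$. For an integer $\ell\ge2$, the chain has *size at most* $\ell$ if

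$$N\le2^\ell,\qquad \|S_i(0)\|\le2^\ell,\qquad \operatorname{Lip}(S_i)\le1-2^{-\ell}.$$

Then $\|w^*\|\le2^{3\ell}$. Below, the width is at most $k$, and constants in $O(\cdot)$ depend only on $k$.

Define the *flux* $Q(p,q)=\|p\|^2-\|q\|^2$. For a pair of states $u=(w,w')\in V_{i-1}\times V_i$, put

$$D(u)=Q(w)-Q(w')=\|u^{\rm in}\|^2-\|u^{\rm out}\|^2,$$

where $u^{\rm in}$ and $u^{\rm out}$ are the input and output coordinates of $S_i$. We denote the associated symmetric bilinear forms by $Q[\cdot,\cdot]$ and $D[\cdot,\cdot]$. The contraction property gives

$$D(u-u')\ge2^{-\ell-1}\|u-u'\|^2\qquad(u,u'\in G_i). \tag{3}$$

A *change of frame* is a map $w_i\mapsto\Lambda_i(w_i-\bar w_i)/r$, where $\Lambda_i$ is linear and preserves $Q$, and $r>0$ is common to all cuts. Note that $\|\Lambda_i^{-1}\|=\|\Lambda_i\|$. By Lemma 2.1 below, a change of frame produces another chain.

A state is *admissible* if $\|p\|\le1$ and $\|q\|\le1$. To *clip* means to project each $p$ and each $q$ onto the unit ball. If $w^*$ is admissible, clipping the outputs of all $S_i$ does not change the solution.

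Consider a clipped chain. A *path* on $J=[s,t]$ is a sequence of states $x=(x_s,\dots,x_t)$. Its input is $(p_s,q_t)$ and its output is $(q_s,p_t)$. Its *defect* is

$$f_J(x)=\sum_{s<i\le t}f_i(x_{[i]}),\qquad f_i(u)=\sup_{g\in G_i}\big(-D(u-g)\big).$$

A *mode* on $J$ is a pair of admissible paths $z,z'$, each of defect at most $1$, such that for one fixed sign

$$\pm Q(z_i-z_i')\ge\eta\quad\text{for all }s<i<t,\qquad \eta:=\frac1{48k^2}. \tag{4}$$

The following procedure uses a mode to reduce the width. We describe it for the positive sign. The negative case follows by reversing the order of the cuts and exchanging $p$ with $q$.

**Procedure D.**

**Input.** A mode $z,z'$ on $J=[s,t]$ with $t-s\ge2$, an admissible input $\xi$, and a number $B\ge12$. Put $o=(z+z')/2$ and $e=(z-z')/2$.

**Step D1.** For $c=(c_i)_{s<i<t}$, define the *clamped problem* as follows. Find $u_i=(w_{i-1}^+,w_i^-)\in G_i$ for $s<i\le t$, with input $\xi$ at the ends of $J$, such that

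$$w_i^+-w_i^-=\rho_ie_i,\qquad Q[w_i^+-o_i,e_i]=c_i\qquad(s<i<t) \tag{5}$$

for some scalars $\rho_i$. Lemma 3.2 shows that this is a chain of width at most $k-1$.

**Step D2.** Let $\mathcal H$ consist of the step vectors $\pm(\mathbf 1_{i\le j})_{s<i<t}$ with $s<j<t$. Put

$$T=\lceil1152B^6\eta^{-2}\ln(2N)\rceil,\qquad \tau=\sqrt{2\ln(2N)/T}.$$

For $\nu=1,\dots,T$, set

$$c^\nu=B\sum_{h\in\mathcal H}\pi_h^\nu h,\qquad \pi_h^\nu\propto\exp\Big(-\tau\sum_{j<\nu}\lambda_j\langle\hat\rho^j,h\rangle\Big),$$

where $\pi^\nu$ is a probability vector. Let $(u^\nu,\rho^\nu)$ be the exact solution of (5) for $c^\nu$. Approximate it by a recursive call to Algorithm 1, so that the computed jumps satisfy $\|\hat\rho^\nu-\rho^\nu\|_1\le1/(2B^2)$. Set $\lambda_\nu=1/(1+\|\hat\rho^\nu\|_1)$.

**Step D3.** Let $\mathbb E$ denote the average over $\nu$ with weights proportional to $\lambda_\nu$. Put $\alpha=7/B$ and $\beta_i=-(1-\alpha)\sum_{s<j<i}\mathbb E\rho_j$. Define $x$ by

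$$x_{[i]}=(1-\alpha)\mathbb Eu_i+\frac{\alpha+\beta_i}2z_{[i]}+\frac{\alpha-\beta_i}2z'_{[i]}. \tag{6}$$

Compute each state of $x$ within $1/(NB)$, clip it, and return the resulting path.

The main algorithm uses $\sigma=\sigma_0/\ell$ and $B=B_0/\sigma^2$, where $\sigma_0$ is sufficiently small and $B_0$ sufficiently large in terms of $k$. For each interval, fix a $\sigma$-net of its admissible inputs with $O(\ell^{2k})$ points. A *table* for the interval contains one path for each net point.

**Algorithm 1.**

**Input.** A chain of width at most $k$ and size at most $\ell$.

**Step 1.** If $k=0$, stop. Add zero-dimensional cuts so that $N=2^H$ with $H\le\ell$. Divide all states by $2^{3\ell}$. Perform Steps 2–5, called a *phase*, $6\ell$ times.

**Step 2.** Express the original chain in the current frame and clip its outputs. Tabulate each interval of length one by evaluating its map on the net and clipping the computed values.

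**Step 3.** A *join* over consecutive tabulated intervals is obtained by choosing one table path on each, with neighbours differing by at most $6\sigma$ at their common cut. At that cut, the state of the left path is kept.

Process the dyadic intervals $J$ in order of increasing length. If both halves of $J$ are tabulated and two joins over these halves satisfy (4), tabulate $J$ by Procedure D, using that pair as the mode. Otherwise leave $J$ untabulated.

**Step 4.** Let $\mathcal P$ be the partition of $[0,N]$ into maximal tabulated intervals. Form a *window* about each cut $i$ with $V_i\ne\{0\}$ as follows. If $i$ is interior to a member of $\mathcal P$, bisect the piece containing $i$ until $i$ is an endpoint, and take all resulting pieces. In every case, add the next $2H+1$ members of $\mathcal P$ on each side, or all of them if there are fewer. Let $X_i$ be the set of states at $i$ of all joins over the window.

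**Step 5.** Choose $\bar x_i\in X_i$. Among the vectors of $X_i-\bar x_i$ and $\eta$ times the coordinate vectors, choose a basis matrix $Y$ with largest absolute determinant. Diagonalize the matrix of $Q$ in this basis as $U^T\operatorname{diag}(\gamma_j)U$, with $U$ orthogonal and the positive eigenvalues first. Change frame by

$$w_i\mapsto2\Lambda_i(w_i-\bar x_i),\qquad \Lambda_i=\operatorname{diag}(|\gamma_j|^{1/2})\,UY^{-1}. \tag{7}$$

**Step 6.** After the last phase, evaluate each unclipped map at input $0$ in the current frame. Convert these graph points to the original frame and return their right-hand states.

*Lemma 2.1:* Let a chain have size at most $\ell$, and let a change of frame satisfy $\|\Lambda_i\|,\|\bar w_i\|,r,1/r\le2^\ell$. Then the images of the $G_i$ form a chain of size $O(\ell)$. Each new map can be evaluated within $2^{-\ell}$ at a point of norm at most $2^\ell$ by $O(\ell)$ evaluations of $S_i$. These are made at points of norm $2^{O(\ell)}$ and may have errors up to a tolerance $2^{-O(\ell)}$.

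*Proof:* Translation and scaling are immediate, so suppose that the change is linear and preserves $D$. Write the new input as $a'=Aa+A'y$, where $a,y$ are the old input and output. If $a'=0$, then $\|a\|\le\|y\|$. Hence the square matrix $A$ is invertible and $\|A^{-1}A'\|\le1$. Taking $y=0$ gives $\|A^{-1}\|\le1$.

The graph point with new input $a'$ therefore corresponds to the unique fixed point $a^*$ of

$$\Phi(a)=A^{-1}(a'-A'S_i(a)),$$

and $\|a^*\|\le2^{O(\ell)}$. Inequality (3) holds in the new frame with a constant $2^{-O(\ell)}$. This proves the size bound.

To compute $a^*$, run the ellipsoid method, or bisection in dimension one, on a ball of radius $2^{O(\ell)}$ containing the unit ball about $a^*$. At a center $a$ in this ball, cut along the computed value of $a-\Phi(a)$. We have

$$\langle a-\Phi(a),a-a^*\rangle\ge2^{-\ell}\|a-a^*\|^2.$$

Fix $\delta=2^{-O(\ell)}$. While $\|a-a^*\|\ge\delta$, a sufficiently small tolerance $2^{-O(\ell)}$ ensures that the cut retains a ball of radius $2^{-O(\ell)}$ about $a^*$. By volume reduction, one of the first $O(\ell)$ centers lies within $\delta$ of $a^*$. The center with the smallest computed residual then lies within $2^{\ell+2}\delta$ of $a^*$. A suitable $\delta$ finishes the proof. ∎

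## III. CONVERGENCE ANALYSIS

The result for (1)–(2) uses the following hypotheses.

*Assumption 1:*

A1. Each $\Omega_i$ is closed and convex, with a known projection. A point $v^0\in\Omega$ and a number $R$ are known such that some solution $v^*$ satisfies $\|v^*-v^0\|\le R$.

A2. Each $g_i$ is $L$-Lipschitz on its whole space, with $L$ known.

A3. Each $g_i$ is monotone: $\langle g_i(u)-g_i(u'),u-u'\rangle\ge0$ for all $u,u'$.

We first analyze Algorithm 1. Lemmas 3.1–3.4 concern a clipped chain.

*Lemma 3.1:* The function $f_i$ is nonnegative, vanishes on $G_i$, and is $O(1)$-Lipschitz on admissible pairs. For every $\bar u$, the function $u\mapsto f_i(u)+D(u-\bar u)$ is convex. Moreover,

$$D(u-u')\ge-2f_i(u)-2f_i(u')\qquad\text{for all }u,u'. \tag{8}$$

*Proof:* By definition,

$$f_i(u)=\sup_a\big(\|u^{\rm out}-S_i(a)\|^2-\|u^{\rm in}-a\|^2\big).$$

Taking $a=u^{\rm in}$ gives $f_i\ge0$, and nonexpansiveness gives $f_i=0$ on $G_i$. For admissible $u$ the first square is at most $8$, so only $\|a\|\le5$ matters. This gives the Lipschitz bound.

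Next,

$$f_i(u)+D(u-\bar u)=\sup_{g\in G_i}\big(2D[u-\bar u,g-\bar u]-D(g-\bar u)\big)$$

is a supremum of affine functions. Its midpoint convexity at $\bar u=(u+u')/2$, together with $f_i(\bar u)\ge0$, gives (8). ∎

*Lemma 3.2:* In suitable frames, the clamped problem is a chain of width at most $k-1$. If the clipped chain has size $O(\ell)$ and $\|c\|_\infty\le2^{O(\ell)}$, this chain has size $O(\ell)$.

*Proof:* Write $e_i=(e_i^p,e_i^q)$. Both parts have norm at most $1$, and $Q(e_i)\ge\eta/4$. Orthogonal changes of $p$ and $q$, followed by a hyperbolic rotation, place $e_i$ on the first $p$-axis. This transformation has norm

$$\frac{\|e_i^p\|+\|e_i^q\|}{\sqrt{Q(e_i)}}\le\frac4{\sqrt\eta}.$$

In the new frame, (5) prescribes the first $p$-input of element $i+1$, ignores the corresponding output of element $i$, and matches all other coordinates. The inputs at the ends of $J$ are also prescribed. Fixing inputs and discarding outputs does not increase a Lipschitz constant. The claim follows from Lemma 2.1. ∎

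After this smaller chain has been solved, one more sweep recovers the discarded outputs and $\rho$.

*Lemma 3.3:* Procedure D returns an admissible path with defect $O(1/B)$ whose input is within $O(1/B)$ of $\xi$.

*Proof:* A tilde denotes subtraction of $o$. For end states $w_s,w_t$, write $\partial(w)=Q(w_s)-Q(w_t)$.

*One clamped problem.* Fix one of the controls $c=c^\nu$. By (5),

$$Q(\tilde w_i^+)-Q(\tilde w_i^-)=2\rho_ic_i-\rho_i^2Q(e_i)\le2\rho_ic_i.$$

Summation gives

$$\sum_iD(\tilde u_i)\le\partial(\tilde w)+2\langle\rho,c\rangle. \tag{9}$$

The end states $w_s^+,w_t^-$ and the paths $o,e$ are admissible. Hence $|\partial(\tilde w)|\le8$ and $\sum_iD(e_{[i]})=\partial(e)\le2$.

Put $a_i=D[\tilde u_i,e_{[i]}]$. Since $u_i\in G_i$,

$$D(\tilde u_i-e_{[i]})\ge-f_i(z_{[i]}),\qquad D(\tilde u_i+e_{[i]})\ge-f_i(z'_{[i]}).$$

Therefore

$$2|a_i|\le D(\tilde u_i)+D(e_{[i]})+f_i(z_{[i]})+f_i(z'_{[i]}).$$

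Summing and using (9), we obtain

$$0\le\sum_i|a_i|\le\langle\rho,c\rangle+6. \tag{10}$$

Set $c_s=Q[\tilde w_s^+,e_s]$, so that $|c_s|\le4$. Then $a_i=c_{i-1}-Q[\tilde w_i^-,e_i]$, and (5) gives

$$\rho_iQ(e_i)=c_i-c_{i-1}+a_i\qquad(s<i<t).$$

The control is $B$ times a convex combination of step vectors, so $\sum_{s<i<t}|c_i-c_{i-1}|\le2B+4$. It follows that

$$\frac\eta4\|\rho\|_1\le\langle\rho,c\rangle+2B+10.$$

Since $B\ge12$ and $\|\hat\rho-\rho\|_1\le1/(2B^2)$,

$$\frac\eta4\big(1+\|\hat\rho\|_1\big)\le\langle\hat\rho,c\rangle+3B. \tag{11}$$

*Averaging.* Let $\|\rho\|_*=\max_j|\sum_{s<i\le j}\rho_i|$. The losses $\lambda_\nu\langle\hat\rho^\nu,h\rangle$ lie in $[-1,1]$. For $K$ experts with losses in this range, exponential weights with rate $\tau$ has regret at most $(\ln K)/\tau+\tau T/2$ [15, Theorem 2.2]. Here $K\le2N$, so

$$\sum_\nu\lambda_\nu\langle\hat\rho^\nu,c^\nu\rangle+B\Big\|\sum_\nu\lambda_\nu\hat\rho^\nu\Big\|_*\le Z:=B\sqrt{2T\ln(2N)}. \tag{12}$$

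Multiply (11) by $\lambda_\nu$ and sum. By (12),

$$\frac{\eta T}4\le Z+3B\sum_\nu\lambda_\nu.$$

The choice of $T$ gives $Z\le\eta T/(24B^2)$. Thus $\sum_\nu\lambda_\nu\ge\eta T/(24B)\ge BZ$. Divide (12) by this sum and replace $\hat\rho$ by $\rho$, which costs at most $1/B$. We get

$$\mathbb E\langle\rho,c\rangle+B\|\mathbb E\rho\|_*\le2/B.$$

Together with (10), this gives

$$\mathbb E\langle\rho,c\rangle\le2/B,\qquad \|\mathbb E\rho\|_*\le7/B=\alpha. \tag{13}$$

*Removing the jumps.* By (13), $|\beta_i|\le\alpha$, so (6) is a convex combination. Its two expressions for an interior state $x_i$ differ by

$$\big((1-\alpha)\mathbb E\rho_i+\beta_{i+1}-\beta_i\big)e_i=0.$$

Hence (6) defines a path. The $p$-part of $w_i^-$ and the $q$-part of $w_i^+$ are clipped outputs. Using the left expression for $p$ and the right expression for $q$ shows that $x$ is admissible.

Apply the convexity in Lemma 3.1 to (6), with $\bar u=o_{[i]}$:

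$$f_i(x_{[i]})+D(\tilde x_{[i]})\le(1-\alpha)\mathbb ED(\tilde u_i)+\alpha\big(D(e_{[i]})+f_i(z_{[i]})+f_i(z'_{[i]})\big).$$

Summing and using (9) and (13) gives

$$f_J(x)+\partial(\tilde x)\le(1-\alpha)\mathbb E\,\partial(\tilde w)+4/B+4\alpha.$$

All clamped problems have the same input $\xi$, and $\partial$ is concave in the output when the input is fixed. Therefore $\mathbb E\,\partial(\tilde w)\le\partial(\mathbb E\tilde w)$. The end states of $x$ and $\mathbb Ew$ are bounded and differ by $O(\alpha)$. Consequently $f_J(x)=O(1/B)$, and the input of $x$ is within $O(1/B)$ of $\xi$.

By Lemma 3.1, the final approximation in Step D3 adds $O(1/B)$ to the defect. ∎

The mode may have defect as large as $1$, while the returned defect is as small as we choose. Thus errors do not accumulate from one dyadic level to the next.

*Lemma 3.4:* Suppose that $w^*$ is admissible at the start of a phase. Then the phase is well defined, $w^*$ is admissible after (7), and $\|\Lambda_i\|=O(1)$.

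*Proof:* We claim that every table path is admissible, has defect at most $\sigma^2$, and has input within $\sigma^2$ of its net point. For length one this follows from Lemma 3.1, with sufficiently accurate evaluations. By the same lemma, a join of $m$ such paths has defect $O(m\sigma)$. Thus a pair selected in Step 3 is a mode when $\sigma_0$ is small. Lemma 3.3 and the choice of $B_0$ complete the induction.

The halves of a tabulated interval are tabulated. Each window therefore consists of $O(\ell)$ tabulated intervals.

*The set $X_i$ approximates the solution.* On a tabulated interval, choose the table path $x$ whose net point is nearest to the input of $w^*$. The two inputs differ by at most $2\sigma$. Summing $D(w^*_{[j]}-x_{[j]})\ge-f_j(x_{[j]})$ shows that the outputs differ by at most $\sqrt5\,\sigma$. Each end state of $x$ is thus within $3\sigma$ of that of $w^*$. These paths can be joined across a window, so

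$$\operatorname{dist}(w_i^*,X_i)\le3\sigma. \tag{14}$$

*Differences in $X_i$ have small flux.* Let $x,x'$ be joins over the window about $i$, and put $\phi_j=Q(x_j-x_j')$. By (8), for cuts $j<j'$ in the window,

$$\phi_{j'}\le\phi_j+O(\ell\sigma)\le\phi_j+\eta, \tag{15}$$

provided that $\sigma_0$ is small.

Any $2H+1$ consecutive members of $\mathcal P$ include two siblings. Indeed, a left child is followed by its sibling or by a strictly shorter left child. A right child is preceded by its sibling or by a strictly shorter right child. A run without siblings therefore consists of at most $H$ right children followed by at most $H$ left children.

Consequently, to the left of $i$ the window either reaches cut $0$, where $\phi_0=0$, or contains two siblings from $\mathcal P$. In the second case their parent was left untabulated. At its interior cuts, $x$ and $x'$ agree with two joins tested in Step 3. Since (4) failed, $\phi_j<\eta$ at one of these cuts.

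In both cases (15) gives $\phi_i\le2\eta$. The same argument on the right, with the negative sign in (4), gives $\phi_i\ge-2\eta$. Hence

$$|Q(y-y')|\le2\eta\qquad(y,y'\in X_i). \tag{16}$$

*The new frame.* Polarization of (16) gives $|Q[y,y']|\le3\eta$ on $X_i-\bar x_i$. The same bound holds when either vector is $\eta$ times a coordinate vector. Thus $|\gamma_j|\le3k\eta$.

By Cramer's rule, every candidate vector in Step 5 has coefficients of absolute value at most $1$ in the basis $Y$. In particular, $\|Y^{-1}\|\le k/\eta$. If $3\sigma\sqrt k\le\eta$, then (14) shows that $w_i^*-\bar x_i$ has coefficients of absolute value at most $2$. Therefore

$$\|\Lambda_i(w_i^*-\bar x_i)\|^2\le3k\eta\cdot4k=\tfrac14.$$

Finally, $\Lambda_i$ preserves $Q$ by its construction and Sylvester's law of inertia, and $\|\Lambda_i\|=O(1)$. ∎

*Theorem 3.5:* For a chain of width at most $k$ and size at most $\ell$, Algorithm 1 computes $w^*$ within $2^{-\ell}$ in $O(\ell^{k^2+18k})$ sweeps. Evaluations are made at points of norm $2^{O(\ell)}$ and may have errors up to a tolerance $2^{-O(\ell)}$.

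*Proof:* We use induction on $k$. The case $k=0$ is trivial.

The solution is admissible after Step 1 and remains so by Lemma 3.4. The accumulated changes of frame have all parameters bounded by $2^{O(\ell)}$. By Lemmas 2.1 and 3.2, every recursive call concerns a chain of width at most $k-1$ and size $O(\ell)$. Since $B=O(\ell^2)$, accuracy $2^{-O(\ell)}$ in these calls suffices for Steps D2 and D3.

The final scale is $r=2^{3\ell-6\ell}$. Let $u_i$ be the exact graph point of Step 6. In the final frame its input is within $\sqrt2$ of that of $w^*_{[i]}$. In the original frame this gives $D(u_i-w^*_{[i]})\le2r^2$. By (3),

$$\sum_i\|u_i-w^*_{[i]}\|^2\le N2^{\ell+2}r^2\le2^{-2\ell-2}.$$

Sufficiently accurate evaluation in Step 6 gives the stated error.

Let $T_k(\ell)$ be the number of sweeps. Intervals of equal length share no elements and are processed simultaneously. There are $O(\ell)$ phases, $O(\ell)$ dyadic levels, $O(\ell^{2k})$ net points, and $T=O(\ell^{13})$ clamped problems for each net point. An evaluation in a clamped problem requires two nested applications of Lemma 2.1: one for the accumulated frame, and one for the frame of Lemma 3.2. Hence

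$$T_k(\ell)\le O(\ell^{2k+17})\big(T_{k-1}(O(\ell))+1\big).$$

Since $\sum_{j=1}^k(2j+17)=k^2+18k$, the result follows. ∎

*Theorem 3.6:* Let $\varphi$ and $\Omega$ have the form (2), let Assumption 1 hold, and let $0<\varepsilon\le LR$. A deterministic method finds $v\in\Omega$ with $\|\varphi(v)\|\le\varepsilon$ and $\|v-v^0\|\le2R$ in at most

$$C_b\log^{4b^2+36b+1}(4nLR/\varepsilon)$$

sweeps, where $C_b$ depends only on $b$.

*Proof:* Normalize to $v^0=0$ and $L=R=1$. Then $\varphi$ is monotone and $2$-Lipschitz, and $\|\varphi(0)\|\le2$. After one sweep at $0$, move constant vectors between neighbouring elements so that $g_i(0)$ has first block zero and second block $(\varphi(0))_i$. This preserves $\varphi$ and gives $\|g_i(0)\|\le2$.

Put $\mu=\varepsilon^2/25$ and

$$\bar g_i(u)=g_i(u)+u-P_{\Omega_{i-1}\times\Omega_i}[u]+\mu u,$$

omitting empty blocks. These elements are $\mu$-strongly monotone and $3$-Lipschitz. Their assembly is $\varphi+2(I-P_\Omega)+2\mu I$, which has a unique zero $\bar v$. Taking the inner product with $\bar v-v^*$ gives

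$$\|\bar v-P_\Omega[\bar v]\|^2+\mu\langle\bar v,\bar v-v^*\rangle\le0.$$

Hence $\|\bar v\|\le1$, $\|\bar v-P_\Omega[\bar v]\|\le\sqrt\mu/2$ and $\|\varphi(\bar v)\|\le3\sqrt\mu$. If $\|v'-\bar v\|\le\sqrt\mu/2$, then $v=P_\Omega[v']$ is within $\sqrt\mu$ of $\bar v$. It satisfies $\|v\|\le2$ and $\|\varphi(v)\|\le5\sqrt\mu=\varepsilon$.

It remains to compute $v'$. The equation for $\bar v$ is equivalent to

$$\bar g_i(v_{i-1},v_i)=(y_{i-1},-y_i),\qquad i=1,\dots,N,$$

with auxiliary vectors $y_i$, where $y_0,y_N$ are empty. Set $p_i=v_i+y_i$ and $q_i=v_i-y_i$. This is a chain of width $2b$ with

$$S_i=(I-\bar g_i)(I+\bar g_i)^{-1}.$$

For the difference of two graph points,

$$\|\Delta^{\rm in}\|^2-\|\Delta^{\rm out}\|^2=4\langle\Delta u,\Delta\bar g_i\rangle\ge\frac\mu4\|\Delta^{\rm in}\|^2.$$

Thus $\operatorname{Lip}(S_i)\le1-\mu/8$. Also $\|S_i(0)\|\le2\|\bar g_i(0)\|\le4$.

The resolvent in $S_i(a)$ is computed by iterating $u\mapsto u-(u+\bar g_i(u)-a)/16$, which contracts by $\sqrt{15/16}$. Each sweep of the chain therefore costs $O(\ell)$ sweeps of the $g_i$. Apply Theorem 3.5 with $k=2b$ and $\ell=O(\log(4n/\varepsilon))$, and take $v_i'=(p_i+q_i)/2$. ∎

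*Remark 3.7:* The remaining computation is also small for fixed $b$. Count real arithmetic, comparisons, elementary functions, eigendecompositions of bounded order and projections onto the $\Omega_i$ as unit operations. Procedure D uses prefix sums. Step 3 tests polylogarithmically many pairs of paths. Each $X_i$ is found by reachability in a layered graph of polylogarithmic size, and Step 5 enumerates polylogarithmically many bases. The same recursion thus gives total work $n\log^{O(b^2)}(4nLR/\varepsilon)$ and parallel depth $\log^{O(b^2)}(4nLR/\varepsilon)$, up to factors depending on $b$.

## IV. THE WEAKER MONOTONICITY CONDITION

The analysis in [1] assumes only $\langle\varphi(v),v-v^*\rangle\ge0$ for solutions $v^*$. This condition cannot replace A3, even when it holds for every element.

*Proposition 4.1:* Let $b=1$, $n\ge2$, $\Omega=\mathbb R^n_+$, $v^0=0$, $L=3$ and $R=n^{3/2}$. Consider mappings (2) with a unique solution $v^*$ that satisfy A1, A2 and

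$$\langle g_i(u),u-E_iv^*\rangle\ge0\qquad\text{for all }i,u.$$

Every deterministic method needs at least $n$ sweeps in the worst case to find $v$ with $\|\varphi(v)\|\le1/8$.

*Proof:* Let $\chi(t)=\max\{0,1-2|t|\}$, and let $\psi$ be the projection onto $[-1,1]$. For $v^*\in\{1,\dots,n\}^n$, set $g_1(v_1)=\psi(v_1-v_1^*)$, $g_{n+1}=0$, and

$$g_i(v_{i-1},v_i)=\big(0,\ \chi(v_{i-1}-v_{i-1}^*)\,\psi(v_i-v_i^*)\big),\qquad2\le i\le n.$$

These elements have the required properties. If $\|\varphi(v)\|\le1/8$, induction on $i$ gives $|v_i-v_i^*|\le1/4$.

Before answering sweep $j\le n-1$, fix $v_j^*$ at distance at least $1/2$ from the first arguments of all $j$ queries made so far to $g_{j+1}$. Each query excludes at most one integer, so this is possible. Answer the queries to $g_1,\dots,g_j$ correctly and all others by zero. Later choices preserve these answers.

After $n-1$ sweeps, every value of $v_n^*$ is still consistent with the answers. No output is correct for all of them. ∎

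## V. APPLICATIONS

**Semilinear equations.** Let $\varphi(v)=Mv+g(v)$, where $M$ is known and block tridiagonal, $M+M^T\succeq0$ and $\|M\|\le L$. Let the unknown map $g$ act separately on the blocks and be monotone and $L$-Lipschitz. Assume A1 for a product set $\Omega$.

A semidefinite Cholesky factorization splits the symmetric part of $M$ into positive semidefinite pieces on consecutive blocks, each of norm at most $L$. The skew part splits into skew pieces. This gives (2) with monotone $O(L)$-Lipschitz elements. Assign each block of $g$ to one element. Then one ordinary evaluation of $\varphi$ implements a sweep, so Theorem 3.6 bounds the number of evaluations of $\varphi$ itself.

**Nonexpansive recursions.** Let $x_i=F_i(x_{i-1})$ for $1\le i<N$, where the $F_i:\mathbb R^k\to\mathbb R^k$ are nonexpansive, $\|x_0\|\le1$ and $\|F_i(0)\|\le1$. Replacing $F_i$ by $(1-\gamma)F_i$ moves each state by at most $\gamma N^2$. For $0<\varepsilon\le1$, take $\gamma=\varepsilon/(2N^2)$. The resulting recursion is a chain with no $q$-coordinates. By Theorem 3.5, all states can be computed within $\varepsilon$ in $O(\log^{k^2+18k}(4N/\varepsilon))$ rounds, each evaluating every $F_i$ once.

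**Signal restoration.** Consider the restoration model used in [1],

$$\min_v\ \tfrac12\|Av-y\|^2+\Theta\|v\|_1.$$

Suppose that each row of $A$ is supported on at most $b$ consecutive coordinates, as for a one-dimensional blur. Assume $\|A\|,\|y\|\le1$ and $0<\Theta,\varepsilon\le1$.

Replace $|t|$ by its Huber approximation with parameter $\varepsilon/n$. This lowers the objective by at most $\varepsilon/2$. The gradient then has the form (2) with $L\le1+n/\varepsilon$, and every minimizer has norm at most $R=1/\Theta$. Apply Theorem 3.6 from $v^0=0$ with tolerance $\varepsilon\Theta/6$. By convexity, the output minimizes the original objective within $\varepsilon$.

For fixed $b$, Remark 3.7 gives depth polylogarithmic in $n/(\varepsilon\Theta)$, and work $n$ times such a factor. Two-dimensional images have growing bandwidth and are not covered by this bound.

## CONCLUSION

For fixed bandwidth, equations assembled from monotone Lipschitz elements with blockwise convex constraints can be solved in polylogarithmically many sweeps. Monotonicity with respect to the solution alone does not suffice for deterministic methods.

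We have not determined the optimal exponent of the logarithm. The proof also uses access to the elements. It does not settle the case of a general banded monotone mapping for which only assembled values are available.
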